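# Feature-Based Dynamic Pricing with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

We study a seller who prices a stream of $T$ differentiated products. Each market value is an unknown linear function of $d$ adversarially chosen features, plus noise from a known $\sigma$-subgaussian distribution. The seller observes only whether each product sells. Cohen, Lobel, and Paes Leme gave an exponential-time algorithm for this model with regret of order $\sigma^{1/3}T^{2/3}$, and asked whether the exponent $2/3$ can be improved. We show that the minimax regret is $d+\sqrt{d\sigma T}$, up to logarithmic factors, for every dimension, noise level, and horizon. This rate is attained in polynomial time, with no assumption on the shape of the noise. We then determine the optimal dependence on the horizon for each individual noise distribution. It is the same, up to logarithmic factors, as in the problem without features, and it is attained by an ellipsoid algorithm that makes one rank-one update per period.

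**Key words:** online learning, contextual pricing, minimax regret, ellipsoid method, log-concave sampling

## 1. Introduction

Features never explain the value of a product completely. A platform that prices apartments, or a bank that prices loans, faces variation that its model leaves out. This variation can be irregular: customers may fall into segments, or their valuations may cluster at a few levels. How much revenue does such noise cost a seller who is still learning what the features are worth?

We address this question in the model of Cohen et al. (2020). Nature presents a feature vector $x_t\in\mathbb R^d$, the seller posts a price, and the product sells if the price is at most $\theta'x_t+\delta_t$. The vector $\theta$ is unknown, while the distribution of the noise $\delta_t$ is known and $\sigma$-subgaussian. Cohen et al. combine an ellipsoid algorithm with the contextual bandit algorithm EXP4. Their regret bound is $\tilde O(d^{5/2}+d^{19/6}\sigma^{1/3}T^{2/3})$, and their running time is exponential in $d$. They leave open whether $T^{2/3}$ can be improved when $\sigma$ is a constant. Later work obtained faster rates under log-concavity, smoothness, or small support. To our knowledge, $T^{2/3}$ has remained the best rate for a general known distribution.

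Our main result, Theorem 2, is that an algorithm we call DensityPricing has regret
$$\tilde O\big(d+\sqrt{d\sigma T}\big)$$
and runs in polynomial time. Theorem 1 shows that this bound is optimal in all three parameters, up to logarithmic factors. For constant noise, the rate falls from $T^{2/3}$ to $T^{1/2}$. For the two moderate noise levels discussed by Cohen et al., $\sigma=T^{-1/2}$ and $\sigma=T^{-2/3}$, it falls from $T^{1/2}$ to $T^{1/4}$ and from $T^{4/9}$ to $T^{1/6}$.

Two ideas drive the algorithm. The first is to add Laplace noise to the price, on the scale of the seller's current uncertainty. The resulting demand curve has a slope that varies by only a constant factor over that scale, however irregular the original curve is. The first-order condition for revenue then guarantees that a profitable price is also informative. The second idea is to replace the uncertainty set by a log-concave density, which is tilted by each sale outcome and then compressed. Prices can then be matched to a standard deviation, which in high dimension is much smaller than the width of a confidence set.

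A worst-case rate does not tell a particular seller what to expect. Theorem 3 therefore treats every noise distribution separately. Let $B(n)$ be the Bayes regret, under the least favorable prior, of selling $n$ identical products with that noise. We show that the optimal regret with features lies between
$$d\,B(\lfloor T/d\rfloor)\qquad\text{and}\qquad \tilde O\big(d^2\,[1+B(\lceil T/d^2\rceil)]\big),$$
and we give a one-period formula for $B$, accurate up to logarithmic factors. Thus, adversarial features never change the exponent of the horizon. The upper bound is achieved by a second algorithm, DitheredEllipsoid. For example, every distribution with an atom admits polylogarithmic regret, whereas a mixture of Gaussians can force regret of order $\sqrt T$.

## 2. Related Literature

**Pricing without noise.** Kleinberg and Leighton (2003) solved the problem without features. Cohen et al. (2020) obtained regret $O(d^2\ln T)$ with adversarial features. After improvements by Lobel et al. (2018) and Paes Leme and Schneider (2018), Liu et al. (2021) reached $O(d\ln\ln T+d\ln d)$. Cosson et al. (2026) recently settled the related problem with symmetric loss.

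**Known noise.** Javanmard and Nazerzadeh (2019) obtain logarithmic regret with log-concave noise and stochastic features. The closest work to ours is Xu and Wang (2021), who obtain $O(d\ln T)$ with adversarial features. They require a twice differentiable, strictly log-concave distribution, and their constants depend on it. These assumptions make the negative log-likelihood convex and the optimal price unique. Neither property holds in our setting.

**Unknown noise.** When the distribution must also be learned, regret of order $T^{2/3}$ is unavoidable (Xu and Wang 2022). This rate is achieved by Tullii et al. (2024) for Lipschitz distributions and by Xu and Wang (2026) without continuity. Faster rates are available under smoothness and diverse features (Chai et al. 2026), or with few buyer types (Lykouris et al. 2025). Our results show that knowing the distribution is by itself enough for $\sqrt T$.

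**Density and ellipsoid updates.** Paes Leme et al. (2022) use density updates, including log-concave ones, for contextual search with corruptions. We borrow from them the idea of tracking the density near the true parameter. Our ellipsoid update is an online Newton step (Hazan et al. 2007), used to build confidence sets as in Zhang et al. (2016). Randomizing a threshold is known in signal processing as dithering (Gray and Stockham 1993).

**Regret and information.** Comparing one period's regret with the information it yields is the principle behind information-directed sampling (Russo and Van Roy 2018) and the decision-estimation coefficient (Foster et al. 2021). Our formula in Section 6 is of this type, and our random choice of scale resembles the inverse-gap weighting of Abe and Long (1999). What is specific to pricing is that a one-parameter family of dithered prices always suffices, and that their feedback can be pooled across features efficiently.

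## 3. Model

Nature fixes $\theta\in[-1,1]^d$. In each period $t=1,\dots,T$, it reveals a vector $x_t$ with $\|x_t\|\le1$ and *mean value* $u_t=\theta'x_t\in[0,1]$. The choice of $x_t$ may depend on $\theta$ and on the entire past. The seller posts a price $p_t\in\mathbb R$ and observes $y_t=1$ if $p_t\le u_t+\delta_t$, and $y_t=0$ otherwise. (If market values are nonnegative, a negative price can be replaced by zero without changing the outcome.) We assume $T\ge d$.

The noise $\delta_t$ is drawn independently of the past, of $x_t$, and of $p_t$, from a known distribution with mean zero. It is $\sigma$-subgaussian for some $\sigma\in[0,1]$, meaning that $\Pr(|\delta|>k\sigma)\le2e^{-k^2/2}$ for all $k>0$.

Let $S(z)=\Pr(\delta\ge z)$. We call $z=p-u$ the *offset* of price $p$ at mean value $u$. The optimal revenue and the regret of a price are
$$J(u)=\max_z\,(u+z)S(z),\qquad r(u,p)=J(u)-pS(p-u)\ge0.$$
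As in Cohen et al. (2020), the benchmark knows $\theta$ but not the realized noise, so that
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T r(u_t,p_t).$$

The function $J$ is nonnegative, convex, nondecreasing, and $1$-Lipschitz. Since $\mathbb E\delta^2\le4$, we have $J(u)\le|u|+2$. Write $p^-=\max\{-p,0\}$. Because $S(-4)\ge1/2$, all $u,\hat u\in[0,1]$ and all $p$ satisfy
$$r(u,p)\le3+p^-,\qquad p^-\le4+2r(\hat u,p),\qquad\text{and hence}\qquad r(u,p)\le7+2r(\hat u,p).\tag{1}$$

We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. Throughout,
$$L=20\ln(2dT),\qquad \nu=(2T)^{-10}.$$
Note that $L>13$ and $40Le^{-L}\le\nu$. The notation $\tilde O$ and $\tilde\Omega$ hides fixed powers of $L$.

When discussing running time, we treat one-dimensional integrals and optimizations involving the known noise distribution as primitives. Cohen et al. likewise take the optimal price for a given mean value to be available.

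## 4. The One-Dimensional Problem and a Lower Bound

### 4.1. Pricing Identical Products

Suppose that $n$ products share one mean value $u$, drawn from a prior $\pi$ on $[0,1]$. Define
$$B(n)=\sup_\pi\ \inf_{\text{policies}}\ \mathbb E\sum_{t=1}^n r(u,p_t).$$
This quantity is nondecreasing in $n$ and is at most the minimax regret without features.

In dimension $d$, nature can draw the coordinates of $\theta$ independently from $\pi$ and present each coordinate vector $\lfloor T/d\rfloor$ times. Observations of one coordinate say nothing about the others. Therefore, every policy has worst-case regret at least
$$d\,B(\lfloor T/d\rfloor).\tag{2}$$

### 4.2. The Cost of Information

Fix an interval $[u_0,u_1]\subseteq[0,1]$. For a price $p$, define
$$M=S(p-u_1)-S(p-u_0),\qquad c=\frac{S(p-u_1)+S(p-u_0)}2,\qquad \bar s=\min\{c,1-c\}.$$
Let $\bar I(p)=M^2/\bar s$, with $\bar I(p)=0$ if $M=0$. Note that $M\le2\bar s$. The number $\bar I(p)$ measures how well one sale outcome distinguishes the two endpoints.

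**Lemma 1.** *Let $n\le T$, let $\pi$ be a prior on $[u_0,u_1]$, and let $r_\pi(p)=\int r(u,p)\,d\pi(u)$. Some price $p$ satisfies*
$$r_\pi(p)\le22L^2\,(1+B(n))\,\big(\bar I(p)+1/n\big).$$

The intuition is that a seller must keep paying roughly the prior regret until either information accumulates or time runs out. If the total payment is small, some price must be cheap relative to the progress it makes.

### 4.3. The Lower Bound

**Theorem 1.** *For every $T\ge d$ and $\sigma\in[0,1]$, there is a known zero-mean noise distribution on $[-\sigma,\sigma]$ under which every policy has worst-case regret $\tilde\Omega(d+\sqrt{d\sigma T})$.*

The hard distribution is a Laplace distribution rounded to a fine lattice. The best prices are lattice points, but the position of the lattice is hard to detect. We prove Lemma 1 and Theorem 1 in the Appendix.

## 5. Density Pricing

This section presents the algorithm that matches Theorem 1.

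**Theorem 2.** *For every known $\sigma$-subgaussian noise distribution, DensityPricing has worst-case regret $O\big(L^5(d+\sqrt{d\sigma T})\big)$ and runs in time polynomial in $d$ and $T$.*

We first describe the random prices that both of our algorithms use. The algorithm appears in Section 5.2 and the proof of the theorem in Section 5.3.

### 5.1. A Primer on Dithered Prices

Let $\xi$ be an independent random variable with the Laplace density $e^{-|\xi|}/2$. A *dithered price* with center $m$, offset $z$, and scale $H\in(0,4]$ is
$$P=m+z+H\xi.$$
Define
$$G_H(z)=\Pr(\delta-H\xi\ge z),\qquad D_H(z)=-H\,\frac{dG_H(z)}{dz}=\tfrac12\,\mathbb E\,e^{-|\delta-z|/H}.$$
When $z$ and $H$ are clear, we write
$$G=G_H(z),\quad D=D_H(z),\quad s=\min\{G,1-G\},\quad \alpha=D/s,\quad I=D^2/s.$$
Thus $G$ is the sale probability when the mean value equals $m$, and $D$ is its sensitivity to the mean value, measured in units of $H$. We call $I$ the *information* of the dithered price.

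**Lemma 2.** *Let $y$ be the outcome of posting $P$ when the mean value is $u$. Put $w=(u-m)/H$ and $\mu=\mathbb Ey-G$.*

*(a) We have $0<D\le s$, so $\alpha\le1$ and $I\le1/2$. Also, $|G-S(z)|\le D$.*

*(b) We have $\mu w\ge\frac D2\min\{w^2,|w|\}$. If $|w|\le1$, then $|\mu|\le2D|w|$. For every $w$ and every $\tau\in[0,1]$, we have $|\mu|\tau\le\mu w+2D\tau^2$.*

*(c) We have $\mathbb E(y-G)^2\le s+|\mu|$.*

*(d) We have $\mathbb E\,r(u,P)\le J(u)-(m+z)G+\big(|m+z|+(L+1)H\big)(D+|\mu|)+\nu$.*

*(e) Every closed interval $W$ of length $|W|\ge H$ contains an offset $z$ with $D_H(z)\ge H\Pr(\delta\in W)/(4|W|)$.*

*Proof.* The formula for $D_H$ gives
$$e^{-|k|}D\le D_H(z+Hk)\le e^{|k|}D\qquad\text{for all }k.\tag{3}$$
Integrating the lower bound over $k\ge0$ and over $k\le0$ shows that $G\ge D$ and $1-G\ge D$. For any $\zeta$, the probability $\Pr(\xi\le\zeta)$ differs from the indicator of $\zeta\ge0$ by $e^{-|\zeta|}/2$. Taking $\zeta=(\delta-z)/H$ and averaging completes (a).

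Next, $\mu=G_H(z-Hw)-G=\int_0^wD_H(z-Hk)\,dk$. So $\mu$ has the sign of $w$, and Eq. (3) gives $D(1-e^{-|w|})\le|\mu|\le D(e^{|w|}-1)$. This proves the first two claims of (b). The third follows by considering $|w|\ge\tau$ and $|w|<\tau$ separately. Part (c) follows from $\mathbb E(y-G)^2=G(1-G)+\mu(1-2G)$.

For (d), a sale occurs when $\xi\le\zeta$, where now $\zeta=(\delta-z)/H+w$. Integrating over $\xi$, the expected revenue is
$$(m+z)(G+\mu)-\tfrac H2\,\mathbb E\big[(1+|\zeta|)e^{-|\zeta|}\big].$$
Splitting at $|\zeta|=L$ bounds the subtracted term by $(L+1)H\,D_H(z-Hw)+\nu$. By Eq. (3), the derivative of $D_H(z-Hk)$ in $k$ is at most $D_H(z-Hk)$ in absolute value, almost everywhere. Hence $D_H(z-Hw)\le D+|\mu|$, which gives (d).

Finally, $\int_WD_H=H\Pr(\delta-H\xi\in W)$. Given $\delta\in W$, the event $\delta-H\xi\in W$ has probability at least $(1-e^{-1})/2>1/4$. This proves (e). □

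### 5.2. The DensityPricing Algorithm

The algorithm maintains a probability density $f_t$ over candidate vectors $\hat\theta$, starting from the uniform density on $[-2,2]^d$. It has a parameter $\epsilon\in[1/T,1]$ and two small absolute constants $\eta,\kappa\in(0,1/4]$, which are fixed in Lemma 4. Let $\psi(w)=w^2$ for $|w|\le1$ and $\psi(w)=2|w|-1$ otherwise. Each period has four steps.

1. **Estimate.** Restrict $f_t$ to the slab $-\frac1{2T}\le\hat\theta'x_t\le1+\frac1{2T}$ and normalize. Let $\bar m$ and $\bar h$ be the mean and standard deviation of $\hat\theta'x_t$ under this density. By sampling, compute $m\in[-\frac1{2T},1+\frac1{2T}]$ and $h\in[0,2]$ such that, with probability at least $1-\nu$,
$$|m-\bar m|\le\kappa\bar h,\qquad\bar h\le h\le2\bar h.\tag{4}$$

2. **Choose a scale.** Let $K=\lceil\log_2(2/\epsilon)\rceil$. Draw $N\in\{0,\dots,K\}$ with $\Pr(N\ge j)=2^{-j}$ for $j\le K$. Set $H=\max\{h,2^N\epsilon\}$, so that $H\in[1/T,4]$.

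3. **Price.** Let $b=m+(L+1)H$, and choose an offset $z$ that maximizes $(b+z)G_H(z)$. Post $m+z+H\xi$ and observe the outcome $y$.

4. **Update.** With $X=(\hat\theta'x_t-m)/H$, multiply the density by $e^{\phi(X)}$, where
$$\phi(X)=\eta\alpha\Big[(y-G)X-\frac D8\,\psi(X)\Big].$$
Normalize to obtain $f_{t+1}$.

The linear term of $\phi$ moves the density toward the values that the outcome favors, and the second term compresses it around $m$. Since $\psi$ is convex, $f_t$ remains log-concave for every noise distribution.

### 5.3. Regret Analysis for DensityPricing

We measure the progress made in period $t$ by
$$g_t=\ln f_{t+1}(\theta)-\ln f_t(\theta).$$
The next lemma says that progress pays for regret.

**Lemma 3.** *Condition on the past, on $x_t$, and on estimates that satisfy Eq. (4). Then $\mathbb Eg_t\ge0$ and*
$$\mathbb E\,r(u_t,p_t)\lesssim L^4(1+\sigma/\epsilon)\,\mathbb Eg_t+L^2\epsilon.$$

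We prove this lemma in Section 5.5, after showing that it implies the theorem.

*Proof of Theorem 2.* The support of $f_{T+1}$ contains the ball of radius $1/(2T)$ around $\theta$. Each update adds a $T$-Lipschitz function to the log-density, so $\ln f_{T+1}$ is $T^2$-Lipschitz on its support. Hence $f_{T+1}\ge f_{T+1}(\theta)/e$ on the cube of side $1/(T^2\sqrt d)$ centered at $\theta$. Since $f_{T+1}$ integrates to one and $f_1(\theta)=4^{-d}$, we always have
$$\sum_tg_t\le1+d\ln(4T^2\sqrt d)\lesssim dL.$$

Eq. (4) fails with probability at most $\nu$ in each period. Even then, $|X|\le2T$ on the support, so $g_t\ge-2T$. The expected regret of such a period is $O(L)$, because $|m+z|\lesssim L$ by Lemma 5(a) below. These periods therefore add only $O(L^4)$ when we sum the inequality of Lemma 3. We obtain
$$\mathrm{Regret}\lesssim L^5d\,(1+\sigma/\epsilon)+L^2\epsilon T.$$
The choice $\epsilon=\max\{1/T,\sqrt{d\sigma/T}\}$ gives the stated bound. The running time is established in Section 5.4. □

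### 5.4. Tools for Log-Concave Densities

We use two published facts (Lovász and Vempala 2006, 2007).

First, linear images of log-concave distributions are log-concave, and a log-concave real variable $X$ with standard deviation $\tau$ satisfies $\Pr(|X-\mathbb EX|>k\tau)\le e^{1-k}$. Consequently, if $|\mathbb EX|\le\tau\le1$, there are absolute constants $C_1,c_1>0$ such that
$$\mathbb E\big[X^2e^{|X|/2}\big]\le C_1\tau^2,\qquad\mathbb E\psi(X)\ge c_1\tau^2.\tag{5}$$
The first bound follows by integrating the tail. For the second, the tail bound gives $\mathbb EX^4\lesssim\tau^4$, Hölder's inequality then gives $\mathbb E|X|\gtrsim\tau$, and Jensen's inequality gives $\mathbb E\psi(X)\ge\psi(\mathbb E|X|)$.

Second, consider a convex body that contains a given ball of radius $1/R$ and has diameter at most $R$. Consider a density on it whose logarithm is concave, $R$-Lipschitz, and known up to an additive constant. One can sample from it within total variation distance $1/R$ using $\mathrm{poly}(d,R)$ evaluations, membership tests, and arithmetic operations.

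Our densities meet these conditions with $R=\mathrm{poly}(d,T)$. Their supports are polytopes, so an inscribed ball can be found by linear programming. Since the kurtosis is bounded, Chebyshev's inequality shows that a constant number of samples gives estimates satisfying Eq. (4) with probability $0.9$. Taking medians over $O(L)$ repetitions raises this probability to $1-\nu$. Thus DensityPricing runs in polynomial time.

### 5.5. Comparing Progress with Regret

We first show that every dithered price makes progress in expectation. We write $u=u_t$ and use $w$ and $\mu$ as in Lemma 2.

**Lemma 4.** *Suppose that $\eta$ and $\kappa$ are sufficiently small and that Eq. (4) holds. Conditional also on $H$, and with $\tau=\bar h/H$,*
$$\mathbb Eg_t\gtrsim\alpha\,(\mu w+D\tau^2).$$

*Proof.* Restricting to the slab cannot decrease the density at $\theta$. Hence $g_t\ge\phi(w)-\ln\mathbb E_Xe^{\phi(X)}$, where $X$ is distributed according to the restricted density. This variable has standard deviation $\tau\le1$ and satisfies $|\mathbb EX|\le\kappa\tau$.

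Since $\psi(X)\le2|X|$, we have $|\phi(X)|\le\eta\alpha(|y-G|+D)|X|\le|X|/2$. The inequality $e^k\le1+k+k^2e^{|k|}/2$ and Eq. (5) give
$$\ln\mathbb E_Xe^{\phi(X)}\le\eta\alpha\Big[(y-G)\mathbb EX-\frac{c_1}8D\tau^2\Big]+C_1\eta^2\alpha^2\big((y-G)^2+D^2\big)\tau^2.$$

We now take expectations over $y$. Lemma 2(b) gives $\mu w\ge D\psi(w)/4$, so $\mathbb E\phi(w)\ge\eta\alpha\mu w/2$. Let $Y=\mu w+D\tau^2$. By Lemma 2(a)–(c),
$$|\mu\,\mathbb EX|\le2\kappa Y,\qquad\alpha^2\,\mathbb E\big[(y-G)^2+D^2\big]\tau^2\le\alpha(2D\tau^2+|\mu|\tau)\le4\alpha Y.$$
Therefore
$$\mathbb Eg_t\ge\eta\alpha\big(\min\{1/2,\,c_1/8\}-2\kappa-4C_1\eta\big)Y.$$
The factor in parentheses is positive when $\kappa$ and $\eta$ are small. □

Lemma 4 does not use the way the offset is chosen. That choice matters for the next lemma.

**Lemma 5.** *Let $m\in[-\frac1{2T},1+\frac1{2T}]$ and $H\in[1/T,4]$. The offset $z$ of Step 3 exists and has the following properties.*

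*(a) We have $|m+z|\lesssim L$, $HG\lesssim LD$, and $1/\alpha\lesssim L(1+\sigma/H)$.*

*(b) We have $\mathbb E\,r(u,P)\le J(u)-J(m+H)+O(L)(HG+\mu w)+2\nu$.*

*(c) We have $J(m+H)-J(m)\le(2L+1)HG+2\nu$.*

*(d) If $H\ge4L\sigma$, then $G\gtrsim1/L$.*

*Proof.* Define the smoothed revenue $J_H(v)=\sup_z(v+z)G_H(z)$. We use three comparisons:
$$J_H(b)\ge J(m+H)-\nu,\qquad J_H(m-LH)\le J(m)+\nu,\qquad J(m+H)\ge m+H-L\sigma-\nu.\tag{6}$$
For the first, use the optimal price for $m+H=b-LH$ and restrict to the event $\xi\le L$. The second follows from $J_H(v)\le\mathbb EJ(v-H\xi)$, since $J$ is nondecreasing and $1$-Lipschitz. For the third, use the price $\max\{0,m+H-L\sigma\}$.

We next locate the maximizer. Note that $2/T\le b\le5L$. An offset $kL(\sigma+H)$ with $k\ge1$ has $G_H\le3e^{-kL}$, so its objective is at most $30kLe^{-kL}\le\nu$. On the other hand, $\delta-H\xi$ has mean zero and variance at most $36$. By Cantelli's inequality, the offset $-1/T$ has objective at least $T^{-3}/37>\nu$. A maximizer therefore exists, and $p=b+z$ satisfies
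$$0<p\le b+L(\sigma+H)\le10L.$$
The first-order condition and Eq. (6) now give
$$pD=HG,\qquad p(1-G)=p-J_H(b)\le3L(\sigma+H).\tag{7}$$
Since $s\le2G(1-G)$, we obtain $1/\alpha=ps/(HG)\le6L(1+\sigma/H)$. Together with $|m+z|\le p+(L+1)H$, this proves (a).

For (b), we apply Lemma 2(d). Its leading revenue term is
$$(m+z)G=J_H(b)-(L+1)HG\ge J(m+H)-(L+1)HG-\nu.$$
Lemma 2(b) gives $D+|\mu|\le3D+\mu w$. The factor that multiplies this quantity is at most $p+2(L+1)H\lesssim L$. Its product with $D$ is at most $(2L+3)HG$, because $pD=HG$ and $D\le G$. This proves (b).

Part (c) follows from Eq. (6) and $J_H(m-LH)\ge(m-LH+z)G=J_H(b)-(2L+1)HG$.

For (d), we have $m\ge-H/2$, so Eq. (6) gives $J_H(b)\ge H/4-2\nu\ge H/5$. By Eq. (7), $1/G=1+p(1-G)/J_H(b)\lesssim L$. □

Eq. (7) explains the rate in Theorem 2. Ignore logarithms and suppose that prices are of order one. The dithered price loses about $H$, has sensitivity about $H$, and is rejected with probability at most about $\sigma+H$. Its information is thus at least $H^2/(\sigma+H)$, so a unit of information costs at most $1+\sigma/H$. The seller needs about $d$ such units.

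It remains to handle a mean value that lies far above the center $m$. This is the purpose of the random scale.

*Proof of Lemma 3.* Let $\gamma=1+\sigma/\epsilon$. Write $g=\mathbb Eg_t$, and let $g^{(j)}$ be the same expectation conditional on $N=j$. By Lemma 4, every $g^{(j)}$ is nonnegative. Hence $g\ge0$ and $g^{(j)}\le2^{j+1}g$. We bound the terms of Lemma 5(b) in turn, using $1/\alpha\lesssim L\gamma$.

Lemma 4 gives $L\mu w\lesssim L^2\gamma\,g^{(N)}$. If $H=h$, then $\tau\ge1/2$, so $LHG\lesssim L^2D\lesssim L^3\gamma\,g^{(N)}$. Otherwise $LHG\le L2^N\epsilon$, and $\mathbb E2^N\lesssim L$. These terms contribute $O(L^3\gamma g+L^2\epsilon)$ in expectation.

Let $\Delta=u-m$, and note that $\Delta<2$. If $\Delta\le\max\{h,\epsilon\}$, then $J(u)\le J(m+H)$ and we are done. Otherwise, it suffices to show that $J(u)-J(m)\lesssim L^4\gamma g+\nu$. There are two cases.

1. Suppose that $\Delta\le4L\sigma$. Take the smallest $j$ with $2^j\epsilon\ge\Delta$. When $N=j$, we have $H=2^j\epsilon\in[\Delta,2\Delta)$, so $\mu w\ge D/8$. Lemma 5(a) and (c) and Lemma 4 give
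$$J(u)-J(m)\lesssim L^2D+\nu\lesssim L^3\,\frac{\sigma+H}H\,g^{(j)}+\nu\lesssim L^3\,\frac{\sigma+H}\epsilon\,g+\nu.$$
This is enough, because $H\le8L\sigma$.

2. Suppose that $\Delta>4L\sigma$. Take the smallest $j\ge0$ with $2^j\epsilon\ge4L\sigma$. Then $j\le K$ and $2^j\le8L\gamma$. When $N=j$, we have $4L\sigma\le H\le2\Delta$. Lemma 5(a) and (d) give $\alpha\gtrsim1/L$ and $D/H\gtrsim1/L^2$. Since $w\ge1/2$, we have $\mu w\ge D\Delta/(4H)$. Therefore
$$J(u)-J(m)\le\Delta\lesssim L^3g^{(j)}\lesssim L^4\gamma g.\qquad\square$$

## 6. The Regret of Each Noise Distribution

We now fix a noise distribution and ask for its own regret rate. For $m\in[0,1]$ and $H\in(0,1]$, define the *cost* of an offset as
$$C(m,H,z)=\max_{u\in[0,1]:\ |u-m|\le H}\ \mathbb E\,r(u,\,m+z+H\xi).$$
Writing $I(H,z)$ for its information, let
$$\Gamma(n)=1+\sup_{m,H}\ \inf_z\ \frac{C(m,H,z)}{I(H,z)+1/n}.\tag{8}$$
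This quantity involves a single period and no features.

**Theorem 3.** *For every noise distribution in our model, DitheredEllipsoid with $n=\lceil T/d^2\rceil$ has worst-case regret*
$$O\big(d^2L^2\,\Gamma(n)\big)=\tilde O\big(d^2(1+B(n))\big).$$

Since $\lceil T/d^2\rceil\le\lfloor T/d\rfloor$, Eq. (2) shows that this regret is at most $\tilde O(d)$ times the minimax regret *for the same distribution*, plus $\tilde O(d^2)$. Taking $d=1$ shows that $\Gamma(n)$ and $1+B(n)$ agree up to powers of $\ln(2n)$. Eq. (8) is thus a formula for the optimal rate.

### 6.1. The DitheredEllipsoid Algorithm

Let $\beta=7dL$. The algorithm keeps the ellipsoid $\{\hat\theta:(\hat\theta-a)'A^{-1}(\hat\theta-a)\le\beta\}$, starting from $a=0$ and $A$ equal to the identity matrix.

Given a feature vector $x$, let $m$ be the point of $[0,1]$ closest to $x'a$. If $m\ne x'a$, replace $a$ by $a+(m-x'a)Ax/(x'Ax)$. Let $\omega=\sqrt{\beta x'Ax}$.

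- **Exploit.** If $\omega\le1/T$, post a nonnegative optimal price for the mean value $m-\omega$.
- **Explore.** Otherwise, set $H=\min\{\omega,1\}$ and choose $z$ whose ratio in Eq. (8) exceeds the infimum by at most one. Post $m+z+H\xi$, observe $y$, and update
$$A_+^{-1}=A^{-1}+\frac I{2H^2}\,xx',\qquad a_+=a+\frac{\alpha(y-G)}H\,A_+x.$$

By the Sherman–Morrison formula, the linear algebra takes $O(d^2)$ operations per period.

**Lemma 6.** *The total information of the explore periods is at most $\beta dL/2$. With probability at least $1-1/T$, the ellipsoid contains $\theta$ in every period.*

*Proof.* In an explore period, put $\chi=x'Ax/H^2$. Since $x'Ax\le1$, we have $1/\beta\le\chi\le1$. The update increases $\ln\det A^{-1}$ by $\ln(1+I\chi/2)\ge I\chi/3$. The eigenvalues of $A^{-1}$ never exceed $1+T^3$. Hence
$$\sum I\chi\le3d\ln(1+T^3)\le dL/2,\tag{9}$$
which gives the first claim.

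Let $V=(\theta-a)'A^{-1}(\theta-a)$, which is initially at most $d$. The first adjustment of $a$ is a projection, in the norm defined by $A^{-1}$, onto a slab that contains $\theta$. It cannot increase $V$.

While $V\le\beta$, we have $|w|\le1$ in every explore period. Expanding the update shows that $V$ increases by at most
$$Y=Iw^2/2-2\alpha(y-G)w+\alpha^2(y-G)^2\chi.$$
Lemma 2 gives $2\alpha\mu w\ge Iw^2$ and $\alpha^2\,\mathbb E(y-G)^2\le3I$. It follows that
$$|Y|\le4,\qquad\mathbb EY\le-Iw^2/2+3I\chi,\qquad\mathbb EY^2\le37Iw^2+9I\chi.$$
Using $e^k\le1+k+k^2$ for $|k|\le1$, we get $\mathbb Ee^{Y/80}\le e^{4I\chi/80}$. Thus $\exp\big((V-4\sum I\chi)/80\big)$, stopped when $V$ first exceeds $\beta$, is a supermartingale. By Ville's inequality and Eq. (9), with probability at least $1-1/T$ we always have $V\le d+2dL+80\ln T\le\beta$. □

### 6.2. Dithered Prices Are Nearly as Good as Any Policy

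A policy for identical products may return to the same product many times and adapt as it goes. With adversarial features, each product may appear only once. The next lemma shows that a single dithered price buys information at nearly the cost that any such policy achieves.

**Lemma 7.** *For every $n\le T$, we have $\Gamma(n)\lesssim L^5(1+B(n))$.*

*Proof.* Fix $m$ and $H$. Let $\ell=8LH$ and $\Lambda=L^2(1+B(n))$. We must find an offset with $C\lesssim L^3\Lambda(I+1/n)$.

If $\ell>1$, apply Lemma 2(e) to $[-4,4]$. The resulting offset has $I\ge D^2\gtrsim1/L^2$ and $C\lesssim1$, which suffices.

Otherwise, choose an interval $U=[u_0,u_1]\subseteq[0,1]$ of length $\ell$ that contains $[m-H,m+H]\cap[0,1]$. Apply Lemma 1 to the prior that gives mass $1/3$ to each endpoint and spreads the rest uniformly on $U$. Let $p$ be the resulting price, with $M,c,\bar s,\bar I$ as in Section 4.2. Let $r_0$ and $r_1$ be its regrets at the endpoints, and let $\bar r$ be its average regret on $U$. Define
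$$\rho=r_0+r_1+\bar r+\ell M.$$

*Step 1: $\rho$ is small.* Using the offset $p-u_k$ at the mean value $u$ gives
$$J(u)\ge J(u_k)-r_k+(u-u_k)S(p-u_k),\qquad k=0,1.\tag{10}$$
Take $k=0$ and $u=u_1$, and substitute $J(u_1)-J(u_0)=pM+r_1-r_0$. We obtain $\ell c\le(p+1)M+r_1$. If $M>0$, multiplying by $M/c\le2$ yields $\ell M\le(p+1)M^2/c+2r_1$. This is at most $(L+1)\bar I+2r_1$ when $p\le L$. When $p>L$, we have $M\le S(L-1)\le1/n$. In all cases, Lemma 1 gives
$$\rho\lesssim\Lambda(\bar I+1/n).\tag{11}$$

*Step 2: offsets can be transferred within $U$.* For $u,\hat u\in U$, we claim that
$$J(u)-J(\hat u)-(u-\hat u)S(p-\hat u)\le\rho.\tag{12}$$
The left side is convex in $u$. At $u=u_k$ it is at most $r_k+\ell M$, by Eq. (10) applied at $\hat u$. This proves the claim.

Let $W=[p-u_1,p-u_0]$. Rearranging Eq. (12) gives
$$r(u,u+z)\le r(p-z,p)+\rho\qquad\text{for all }u\in U,\ z\in W.\tag{13}$$
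Applying Eq. (12) in both directions also gives $|J(u)-J(\hat u)-(u-\hat u)c|\le2\rho$. Therefore
$$\big|p\,[S(p-u)-S(p-\hat u)]-(u-\hat u)c\big|\le2\rho+\max\{r(u,p),r(\hat u,p)\}.\tag{14}$$
In particular, $|pM-\ell c|\le3\rho$.

*Step 3: information.* For $z\in W$, we have $|S(z)-c|\le M/2\le\bar s$. Lemma 2(a) then gives $s\le2\bar s+D$. So, if $M>0$ and $D\gtrsim M/L$,
$$I\gtrsim\bar I/L^2\qquad\text{and}\qquad s/D\lesssim L\bar s/M.\tag{15}$$

Let $W_0$ be the closed middle half of $W$, and let $M_0=\Pr(\delta\in W_0)$. We finish by considering two cases.

*Case 1: $M_0\ge M/8$ or $\bar I\le1/n$.* By Lemma 2(e), some $z\in W_0$ has $D\ge M_0/(16L)$. Then $\bar I+1/n\lesssim L^2(I+1/n)$, either trivially or by Eq. (15).

Consider $u\in[0,1]$ with $|u-m|\le H$. The realized offset $z+m-u+H\xi$ has density at most $4L/\ell$, and it lies in $W$ whenever $|\xi|\le L$. By Eq. (13), these realizations contribute at most $4L\bar r+\rho$ to the expected regret. By Eq. (1), the others contribute at most $(5+L+p^-)e^{-L}\le\nu+\rho$. Hence Eq. (11) gives
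$$C\lesssim L\rho+\nu\lesssim L^3\Lambda(I+1/n).$$

*Case 2: $M_0<M/8$ and $\bar I>1/n$.* Choose $\hat u$ in the third eighth of $U$ and $u$ in the sixth eighth such that $p$ has regret at most $8\bar r$ at both. Eq. (14) gives $\ell c/4\le|p|M_0+10\rho$. Therefore
$$|p|M\le\ell c+3\rho\le|p|M/2+43\rho.$$
It follows that $|p|M\lesssim\rho$ and $\ell c\lesssim\rho$. By Eq. (11),
$$(|p|+\ell)M\lesssim\rho\lesssim\Lambda M^2/\bar s.\tag{16}$$

By Lemma 2(e), some $z\in W$ has $D\ge M/(32L)$. Monotonicity of $J$ gives $r(p-z,p)\le r_1+|p|M\lesssim\rho$. For every $u\in U$, Eq. (13) and $S(z)\le2c$ then give
$$J(u)-(m+z)S(z)=r(u,u+z)+(u-m)S(z)\lesssim\rho.$$
We apply Lemma 2(d), using $|m+z|\le|p|+\ell$, $|G-S(z)|\le D$, and $|\mu|\le2D$. This yields
$$C\lesssim\rho+(|p|+\ell)D+\nu.$$
By Eqs. (15) and (16), we have $\rho\lesssim L^2\Lambda I$ and $(|p|+\ell)D=(|p|+\ell)(s/D)I\lesssim L\Lambda I$. This completes the proof. □

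The two cases have a simple meaning. If demand falls in the middle of the window $W$, the seller can dither inside it and learn at little cost. If demand falls mainly near the edges, the price $p$ already loses an amount comparable to that fall. The seller can then afford to move the dithered price to where the fall occurs.

*Proof of Theorem 3.* While the ellipsoid contains $\theta$, an exploit period has regret at most $J(u_t)-J(m-\omega)\le2/T$. An explore period has expected regret at most $\Gamma(n)(I+1/n)$. If the ellipsoid loses $\theta$, Eq. (1) bounds the expected regret per period by $7+3\Gamma(n)$. By Lemma 6,
$$\mathrm{Regret}\le\Gamma(n)\big(\beta dL/2+T/n+3\big)+9\lesssim d^2L^2\,\Gamma(n).$$
Lemma 7 gives the bound in terms of $B(n)$. □

### 6.3. Two Examples

**Noise with an atom.** Suppose that $\Pr(\delta=z_0)=q>0$. At every scale, the offset $z_0$ has $I\ge q^2/2$ and $C\le5+|z_0|$. Hence $\Gamma$ is bounded, and the regret is $O(d^2\ln^2T)$ with a constant that depends only on $q$ and $z_0$. The rest of the distribution is irrelevant.

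**Two optimal prices.** Suppose that the noise is a finite mixture of nondegenerate Gaussians, and that two prices are optimal at some $u^*\in(0,1)$. Let their sale probabilities be $q_1<q_2$. Then
$$J(u^*+\Delta)+J(u^*-\Delta)\ge2J(u^*)+(q_2-q_1)\Delta.$$
Take the uniform prior on the two points $u^*\pm\Delta$. The revenue $pS(p-u)$ has a uniformly bounded second derivative in $u$, so every price has $r_\pi(p)\ge(q_2-q_1)\Delta/2-O(\Delta^2)$. The squared density divided by $\min\{S,1-S\}$ is bounded, so $\bar I(p)=O(\Delta^2)$. Lemma 1 with $\Delta=T^{-1/2}$ gives $B(T)=\tilde\Omega(\sqrt T)$, with a constant that depends on the mixture. Smoothness alone therefore does not improve the exponent in Theorem 2.

## 7. Extension to Product-Dependent Noise

Some products are harder to value than others. Suppose that nature announces, together with $x_t$, the zero-mean $\sigma_t$-subgaussian distribution from which $\delta_t$ will be drawn, where $\sigma_t\le1$. The benchmark in each period uses that distribution.

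**Proposition 1.** *If $\sum_t\sigma_t\le\Sigma$ for a known $\Sigma$, then DensityPricing achieves regret $\tilde O(d+\sqrt{d\Sigma})$.*

*Proof.* Let $\lambda=\max\{1,\sqrt{\Sigma/d}\}$, and use $\epsilon_t=\max\{1/T,\sigma_t/\lambda\}$ in period $t$. Lemma 3 concerns a single period, so it still applies, and $1+\sigma_t/\epsilon_t\le2\lambda$. Summing as in the proof of Theorem 2 bounds the regret by $O\big(L^5d\lambda+L^2(1+\Sigma/\lambda)\big)$. □

## 8. Conclusions and Future Directions

We showed that feature-based pricing with a known noise distribution has minimax regret $d+\sqrt{d\sigma T}$, up to logarithmic factors, and that this rate is attainable in polynomial time. For each individual distribution, the optimal dependence on the horizon is that of the problem without features, and it is given by Eq. (8).

Three questions remain. The bounds for an individual distribution differ by a factor of up to $d$, and we do not know how much of this gap is necessary. We have not optimized the logarithmic factors, and in particular we do not recover the $\ln\ln T$ rate at $\sigma=0$. Finally, DensityPricing relies on sampling. It would be useful to obtain its regret with the $O(d^2)$ updates of DitheredEllipsoid.

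## Appendix

*Proof of Lemma 1.* Let $\Lambda=\inf_p r_\pi(p)/(\bar I(p)+1/n)$. We bound the Bayes regret of an arbitrary policy from below. By conditioning on its randomness, we may assume that the policy is deterministic.

Let $k$ be the first period with $\sum_{t\le k}(\bar I(p_t)+1/n)\ge L^{-2}$. Then $k\le n$, and whether $t<k$ is determined before $y_t$ is observed. Put $X_u=\sum_{t\le k}r(u,p_t)$ and $X_\pi=\int X_u\,d\pi(u)$. By construction and Eq. (1),
$$\sum_{t<k}\bar I(p_t)<L^{-2},\qquad X_\pi\ge\Lambda/L^2,\qquad X_u\le7n+2X_\pi.$$

Let $Q$ be the law under which $y_t=1$ with conditional probability $c_t$, the midpoint $c$ for the price $p_t$. Relative to $Q$, the likelihood of $y_1,\dots,y_{k-1}$ under the mean value $u$ is
$$Z_u=\prod_{t<k}(1+e_t(u)),\qquad e_t(u)=\frac{(S(p_t-u)-c_t)(y_t-c_t)}{c_t(1-c_t)},$$
with $e_t(u)=0$ when $M=0$. Under $Q$, each $e_t(u)$ has conditional mean zero. Monotonicity of $S$ gives $|e_t(u)|\le|e_t(u_1)|$, and the conditional second moment of $e_t(u_1)$ is at most $\bar I(p_t)/2$.

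Let $E$ be the event that $|e_t(u_1)|\le1/L$ for all $t<k$. Chebyshev's inequality and a union bound give $Q(E)\ge1/2$.

For $|v|\le1/L$, Taylor's theorem gives $(1+v)^{-L}\le1-Lv+2L^2v^2$. The right side is positive for all real $v$. At $v=e_t(u)$, its conditional mean is at most $\exp(L^2\bar I(p_t))$. Multiplying over $t<k$ yields $\mathbb E_Q[Z_u^{-L};E]\le e$. Hence
$$Q(E\text{ and }Z_u<1/e)\le e^{1-L}.$$

We integrate over $u$ and apply Markov's inequality. With $Q$-probability at least $1/4$, the set $\{u:Z_u<1/e\}$ has $\pi$-measure at most $4e^{1-L}\le1/(7n)$. On this event,
$$\int Z_uX_u\,d\pi(u)\ge\frac1e\Big(X_\pi-\frac{7n+2X_\pi}{7n}\Big)\ge\frac1e\Big(\frac\Lambda{2L^2}-1\Big).$$
The Bayes regret is at least the $Q$-expectation of the left side, which is always nonnegative. Therefore $\Lambda\le2L^2(1+4eB(n))<22L^2(1+B(n))$. □

*Proof of Theorem 1.* Let $n=\lfloor T/d\rfloor$. With zero noise, the uniform prior on $\{1/2,1\}$ gives $B(n)\ge1/4$. By Eq. (2), it remains to find a distribution with $1+B(n)=\tilde\Omega(\sqrt{\sigma n})$, and then to use the harder of the two distributions.

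Decreasing $\sigma$ by a constant factor, we may assume that $\sigma\le1/100$. Let $\lambda=\sigma/L$. If $\lambda n<1$, there is nothing to prove. Otherwise, let $\Delta=\sqrt{\lambda/n}\le\lambda$. Obtain $\delta$ from a Laplace variable $\lambda\xi$ by clipping it to $[-\sigma,\sigma]$ and rounding toward zero to a multiple of $2\Delta$. This distribution is symmetric. Let $\pi$ be uniform on the two points $u_0=1-\Delta$ and $u_1=1$, and fix any price $p$.

We first bound the information. Except with probability $e^{-L}$, we have $|\delta-\lambda\xi|\le2\Delta$. At any point, the density of $\lambda\xi$ equals its smaller tail probability divided by $\lambda$. The density and both tails change by at most a constant factor over a distance of $3\Delta$. Consequently, $M\lesssim(\Delta/\lambda)\bar s+e^{-L}$. If the first term is the larger, then $\bar I\lesssim(\Delta/\lambda)^2\bar s$. Otherwise, $\bar I\le2M\lesssim1/n$. Thus
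$$\bar I(p)+\frac1n\lesssim\frac{1+\bar s/\lambda}n\le\frac{L(1+\bar s/\sigma)}n.\tag{17}$$

We next bound the regret. Market values lie in $[1-2\sigma,1+\sigma]$, so
$$r(u_0,p)\ge1-S(p-u_0)-3\sigma\ge\bar s-3\sigma.\tag{18}$$
The two mean values place market values on interleaved lattices. For one of them, no market value lies in $[p,p+\Delta)$, and raising the price by $\Delta$ loses no sales. If $S(p-u_0)\ge1/2$, this gives $r_\pi(p)\ge\Delta/4$. If $S(p-u_0)<1/2$, Eq. (18) gives the same bound. When $\bar s\ge6\sigma$, Eq. (18) also gives $r_\pi(p)\ge\bar s/4\ge\Delta\bar s/(4\sigma)$. Hence, in all cases,
$$r_\pi(p)\gtrsim\Delta(1+\bar s/\sigma).$$

Dividing by Eq. (17) and applying Lemma 1, we conclude that $1+B(n)\gtrsim\Delta n/L^3=\sqrt{\sigma n}/L^{7/2}$. □
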